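# Sharp Thresholds for Inference in a Recursive Tree with Two Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limits of inference are determined for the balanced community modulated recursive tree of Ben-Hamou and Velona, in which vertices arrive in pairs and attach outside their own community with probability $q$. If arrival times are observed, the communities can be partially recovered if and only if $|1-2q|>\sin(\pi/8)$. Recovery then takes linear expected time, whereas the known algorithm takes exponential time and requires small $q$. The same threshold governs estimation of $q$ from $n$ pairs. The optimal error has order $n^{-1/2}$ above the threshold and, for $q\ne1/2$, order $(\ln n)^{-1/2}$ below it, where the leading constant is also found. If arrival times are hidden, neither recovery nor consistent testing is possible anywhere in $0<q<1$. The results with arrival times are proved for signed uniform attachment graphs of any out-degree $m\ge2$.

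## I. Introduction

Community detection asks for a hidden partition of the vertices of a graph. For the sparse stochastic block model with two symmetric communities, the answer is sharp: below an explicit threshold nothing can be recovered, and above it efficient algorithms succeed [3]–[5]. Much less is known for graphs that grow over time.

Ben-Hamou and Velona [1] introduced a basic growing model in which the two communities have the same size and the same degree distribution. Given the arrival times, they constructed a consistent estimator of the mixing parameter $q$ and proved bounds for testing. They also showed that for small enough $q$, an exponential-time algorithm finds a partition correlated with the truth. Without arrival times, they showed that two values of $q$ can be tested better than by guessing.

These results leave open for which $q$ recovery is possible, whether it can be done efficiently, how accurately $q$ can be estimated, and whether arrival times are needed. The table gives our answers, with $\lambda=1-2q$. The threshold corresponds to $\min(q,1-q)\approx0.3087$.

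| Observation | Partial recovery | Estimation of $q$ |
|---|---|---|
| Times known, $\sin(\pi/8)<\lvert\lambda\rvert<1$ | linear expected time | error of order $n^{-1/2}$ |
| Times known, $0<\lvert\lambda\rvert<\sin(\pi/8)$ | impossible | error of order $(\ln n)^{-1/2}$ |
| Times hidden, $\lvert\lambda\rvert<1$ | impossible | no consistent estimator |

The algorithm processes the graph in geometrically growing time windows. In each window it takes majority votes over paths of constant length leading to earlier vertices. Every window contains fresh randomness and at least doubles a small correlation with the truth. The chance correlation of a random guess is enough to start the process.

*Organization of the paper.* Section II defines the model and collects counts of paths and cycles. Section III establishes the recovery threshold. Section IV finds the estimation rates on both sides of it. Section V treats hidden arrival times. The longer proofs are in the appendices.

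*Related work.* Community modulated recursive trees originate in [2], and [1] is the closest work to ours. Graphs with noisy edge signs are studied in the Erdős–Rényi setting in [6]. Parameter estimation from short cycles appears in [3].

Our converse for recovery is an application of information percolation [8], [9]. We also use the channel comparison behind that method to bound Fisher information. The constant $p_m$ below is the percolation threshold found by Bollobás and Riordan [10], and our path recursion is a version of the mean cluster size recursion in [11].

Amplification of weak information by majority votes on a tree is classical [12], [13]. Hajek and Sankagiri [14] use early vertices as seeds for local message passing in a preferential attachment graph, and evaluate that scheme by simulation.

## II. Preliminaries and subgraph counts

### A. The recursive tree and its signed graph

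At time 1 there are two vertices, of types $+1$ and $-1$, joined by an edge. At each time $t=2,\dots,n$, one vertex of each type arrives. Independently, each of them selects its own type with probability $1-q$ and the other type with probability $q$. It then attaches to a uniform vertex of the selected type that arrived before time $t$.

Types are never observed. The *timed tree* is the tree together with the arrival time of every vertex. The *untimed tree* is its isomorphism class.

The timed tree is a special case of the following *signed graph*, with parameters $m\ge2$ and $\lambda\in[-1,1]$. All the random choices are independent.

- Each $t\in[n]$ has a hidden uniform sign $\sigma_t$.
- Each $t\ge2$ has $m$ numbered *slots*, each pointing to a uniform vertex of $[t-1]$. The resulting multigraph is $H_n$.
- An edge $e$ from $t$ to $s$ carries the sign $Y_e=\sigma_t\sigma_s\xi_e$, where $\xi_e\in\{\pm1\}$ has mean $\lambda$.

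The observation is $(H_n,Y)$.

To see the correspondence, name the two tree vertices of time $t$ by $t^+$ and $t^-$ at random, and let $\sigma_t$ be the type of $t^+$. If $t^a$ attaches to $s^b$, let slot $a$ of $t$ point to $s$ with sign $ab$. This is an invertible encoding of the timed tree. It gives the signed graph with $m=2$ and $\lambda=1-2q$.

The *overlap* of an estimate $\hat\sigma\in[-1,1]^n$ is $r=\frac1n\sum_t\sigma_t\hat\sigma_t$. For estimates in $\{\pm1\}^n$, the fraction of correct signs is $(1+|r|)/2$, up to a global flip. Overlap on the $2n$ tree vertices is defined in the same way. Let
$$p_m=\tfrac12\left(1-\sqrt{1-1/m}\right),$$
the smaller root of $4mx(1-x)=1$. In particular, $p_2=\sin^2(\pi/8)$.

### B. Paths and cycles

Paths are self-avoiding, have a specified starting end, and may traverse edges in either direction. Parallel edges are distinguished, and two of them form a cycle of length two. A cycle is *$L$-isolated* if it has length at most $L$ and no other cycle of length at most $L^2$ lies within distance $L^2$ of it.

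Define $a_0=1$ and
$$a_k=2m\,a_{k-1}+m(m-1)\sum_{i+j=k-2}a_ia_j,\qquad c_k=\binom m2a_{k-2}.$$
The following is proved in Appendix A.

**Proposition 1** (Counts of paths and cycles).

(a) The expected number of paths of length $k$ in $H_n$ is at most $a_kn$. The series $a(x)=\sum_ka_kx^k$ converges for $0\le x\le p_m$.

(b) The expected number of $k$-cycles is at most $c_k(1+\ln n)$.

(c) Fix $L$. The expected number of cycles of length at most $L$ that are not $L$-isolated is $O(1)$. For $2\le k\le L$, the number of $L$-isolated $k$-cycles, divided by $\ln n$, converges to $c_k$ in mean and in probability.

### C. Comparison with erasures

We use the following known result, in which $D$ denotes Kullback–Leibler divergence.

**Lemma 1** ([7], [8]). Let $X\in\{\pm1\}^E$, with $E$ finite. Obtain $Y$ by multiplying the coordinates $X_e$ by independent signs of means $\rho_e$. Obtain $Z$ by independently revealing each $X_e$ with probability $\rho_e^2$ and erasing it otherwise. For any two laws $P,P'$ of $X$,
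$$D(P_Y\|P'_Y)\le D(P_Z\|P'_Z).$$
Consequently, $I(V;Y)\le I(V;Z)$ for any $V$ jointly distributed with $X$ and independent of the channels.

## III. Community recovery with arrival times

### A. Impossibility up to the threshold

**Proposition 2** (Converse). If $\lambda^2\le p_m$, every estimator satisfies $\mathbb E r^2\le\sqrt{2a(p_m)/n}$.

*Proof.* Condition on $H_n$ and apply Lemma 1 with $X_e=\sigma_t\sigma_s$ and $V=\sigma_u\sigma_v$. The variable $Z$ is independent of $V$ unless a path of revealed edges joins $u$ to $v$.

Let $\Gamma_{uv}=\mathbb E[\sigma_u\sigma_v\mid H_n,Y]$. By Pinsker's inequality, $\mathbb E\Gamma_{uv}^2$ is at most twice the probability of such a path. Proposition 1(a) gives $\sum_{u,v}\mathbb E\Gamma_{uv}^2\le2a(p_m)n$. Now apply the Cauchy–Schwarz inequality to $\mathbb E r^2=n^{-2}\sum_{u,v}\mathbb E[\hat\sigma_u\hat\sigma_v\Gamma_{uv}]$. ∎

### B. Recovery above the threshold

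The algorithm has constant parameters $h>0$, an integer $K\ge2$, and an even integer $\ell$. Put $T=e^{Kh}$.

**Algorithm W** (“W” for “windows”). One *stage* converts an estimate $\hat\sigma\in\{\pm1\}^N$ into an estimate on $[N']$, where $N=\lfloor N'/T\rfloor$.

1. Divide the window $(N,N']$ into bins $B_i=(N_{i-1},N_i]$ for $1\le i\le K$, where $N_i=\lfloor N'e^{-(K-i)h}\rfloor$.
2. Retain each edge leaving $t\in B_i$ independently with probability $(t-1)/N_i$.
3. Call a path of $\ell$ retained edges *admissible* if its last vertex is in $[N]$, its other vertices are in the window, and consecutive window vertices lie in different bins. Its last edge is its *exit*.
4. Call a window vertex $u$ *good* if the admissible paths from $u$ form a tree, with distinct exits regarded as leading to distinct leaves. For good $u$, output the sign of
$$\sum_{\gamma\text{ admissible from }u}\hat\sigma_{\mathrm{end}(\gamma)}\prod_{e\in\gamma}Y_e.$$
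5. Output fresh fair signs for ties and for all other vertices, including those in $[N]$.

Set $n_J=n$ and $n_{j-1}=\lfloor n_j/T\rfloor$, stopping at the first size $n_0$ below a large constant $N_*$. Begin with random signs on $[n_0]$ and run the stages in increasing order.

The next proposition is proved in Appendix B.

**Proposition 3** (Amplification in one stage). Fix $\lambda_0\in(\sqrt{p_m},1]$. There are $h,K,\ell,N_*,C$ and $r_*>0$ such that the following holds for $|\lambda|\ge\lambda_0$ and $N'\ge N_*$. Condition on the model up to time $N$ and on the input estimate, and let $r$ be its overlap. Then the output overlap $r'$ satisfies
$$|\mathbb E r'|\ge3\min(|r|,r_*),\qquad \operatorname{var}(r')\le C/N'.$$

**Proposition 4** (Recovery in linear time). With these parameters and $|\lambda|\ge\lambda_0$, Algorithm W runs in expected time $O(n)$. Its final overlap satisfies $\mathbb P\{|r|\ge r_*\}\to1$.

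*Proof.* A stage takes expected time $O(N')$, as shown in Appendix B, and $\sum_jn_j=O(n)$.

Let $r_j$ be the overlap at size $n_j$, and fix a large $B$. By step 5, $n_jr_j$ contains as an independent summand a sum of $n_{j-1}$ fair signs. By the central limit theorem, there are $\pi_B>0$ and $N_B\ge B^2/r_*^2$ such that, whatever the past,
$$\mathbb P\{|r_j|\ge B/\sqrt{n_j}\}\ge\pi_B\qquad\text{if }n_j\ge N_B.$$
Thus, with probability at least $1-(1-\pi_B)^{j_0}$, this event occurs in one of the first $j_0$ stages of size at least $N_B$. Let $j$ be the first such stage. Its size is bounded in terms of $B$ and $j_0$.

Put $\delta_i=\min(2^iB/\sqrt{n_j},r_*)$. Given $|r_{j+i}|\ge\delta_i$, Proposition 3 and Chebyshev's inequality show that $|r_{j+i+1}|\ge2\delta_i\ge\delta_{i+1}$, except with probability at most
$$\frac{C}{n_{j+i+1}\delta_i^2}\le\frac{C}{T^{i+1}B^2}.$$
These probabilities sum to $O(B^{-2})$, and $\delta_i=r_*$ after a bounded number of stages. Let $n\to\infty$, then $j_0\to\infty$, and then $B\to\infty$. ∎

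## IV. Estimation of the mixing parameter

Let $I_n(\lambda)$ be the Fisher information of $(H_n,Y)$ about $\lambda$. For a compact interval $\mathcal U\subset(-1,1)$ of positive length, the van Trees inequality gives, for every estimator,
$$\sup_{\lambda\in\mathcal U}\mathbb E(\hat\lambda-\lambda)^2\ge\frac1{\sup_{\mathcal U}I_n+C_{\mathcal U}}.\tag{1}$$
Revealing all the $\xi_e$ shows that $I_n(\lambda)\le mn/(1-\lambda^2)$. The following rate is therefore optimal.

**Proposition 5** (Estimation above the threshold). For each $\lambda_0\in(\sqrt{p_m},1]$ there is an estimator, computable in linear expected time, with $\hat\lambda-\lambda=O_P(n^{-1/2})$ whenever $|\lambda|\ge\lambda_0$.

*Proof.* Run Algorithm W on $[N]$, where $N=\lfloor n/3\rfloor$. Condition on this part of the model and on the output, whose overlap is $r$. For an edge $e$ from $t>N$ to $s\le N$, put $Z_e=Y_e\hat\sigma_s$. Form two averages.

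- $S_2$ is the average of $Z_eZ_f$ over those $t\in(N,2N]$ whose first two edges $e,f$ point into $[N]$.
- $S_3$ is the average of $Z_eY_fZ_g$ over those $t\in(2N,3N]$ with the following property. The first edge $e$ of $t$ points into $[N]$, its second edge $f$ points to some $t'\in(N,2N]$, and the first edge $g$ of $t'$ points into $[N]$. Only the earliest such $t$ is used for each $t'$.

Each average has $\Theta(n)$ terms in expectation, and hence with high probability by the bounded differences inequality. Condition on which edges point into $[N]$ and on the targets of the other edges. Within each average the terms are then independent signs, of means $\lambda^2r^2$ and $\lambda^3r^2$ respectively. Since $|r|\ge r_*$ with high probability, $S_3/S_2=\lambda+O_P(n^{-1/2})$. ∎

Below the threshold, the leading term of the information comes entirely from short cycles. The product of the signs around a $k$-cycle has mean $\lambda^k$, and hence Fisher information
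$$j_k(\lambda)=\frac{k^2\lambda^{2k-2}}{1-\lambda^{2k}}.$$
Let $\mathcal J_L=\sum_{k=2}^Lc_kj_k$ and $\mathcal J=\lim_L\mathcal J_L$. By Proposition 1, $\mathcal J$ is finite and continuous on $\lambda^2<p_m$. For the tree,
$$\mathcal J(\lambda)=\frac{4\lambda^2}{1-\lambda^4}+\frac{36\lambda^4}{1-\lambda^6}+\frac{288\lambda^6}{1-\lambda^8}+\cdots.$$

**Proposition 6** (Estimation below the threshold).

(a) $I_n(\lambda)/\ln n\to\mathcal J(\lambda)$, uniformly on compact subsets of $\{\lambda^2<p_m\}$.

(b) Let $0<\lambda^2<p_m$ and $L\ge3$. The maximum likelihood estimator based on the sign products of the $L$-isolated cycles satisfies
$$\sqrt{\ln n}\,(\hat\lambda-\lambda)\Rightarrow\mathcal N\big(0,1/\mathcal J_L(\lambda)\big).$$

The proof is in Appendix C. By (1) and part (a), the local minimax squared error is asymptotically at least $1/(\mathcal J(\lambda)\ln n)$. The asymptotic variance in part (b) approaches this bound as $L$ grows.

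## V. Inference without arrival times

Let $P_{q,n}$ be the law of the untimed tree.

**Proposition 7** (Arrival times are necessary). Let $q,q'\in(0,1)$.

(a) $\limsup_n d_{TV}(P_{q,n},P_{q',n})<1$. Thus no test between $q$ and $q'$ has both error probabilities tending to zero, and $q$ has no consistent estimator.

(b) Every estimate of the types from the untimed tree has overlap converging to zero in probability.

The proof, in Appendix D, shows that both statements remain true if the initial edge is marked.

**Remark 1.** The restriction on $q$ is needed. For $q=0$, removing the initial edge leaves two trees of equal size, and these are the communities.

## VI. Conclusion

With arrival times, a single threshold determines whether the communities can be recovered and whether the estimation error decays polynomially or logarithmically. There is no computational gap. Without arrival times, both tasks fail throughout $0<q<1$. We have not determined the largest achievable overlap, or the estimation rates at the exceptional points $\lambda^2=p_m$ and $\lambda=0$.

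## Appendix A. Proof of Proposition 1

Let $\phi_{t,k}$ be the expected number of paths of length $k$ in $H_t$, so that $\phi_{t,0}=t$. A nontrivial path of $H_{t+1}$ through $t+1$ either has $t+1$ as an end, or joins two vertex-disjoint paths of $H_t$ through two slots of $t+1$. Specified vertex-disjoint paths occur independently. Hence, for $k\ge1$,
$$\phi_{t+1,k}-\phi_{t,k}\le\frac{2m\,\phi_{t,k-1}}t+\frac{m(m-1)}{t^2}\sum_{i+j=k-2}\phi_{t,i}\phi_{t,j}.\tag{2}$$
Induction on $t$ gives $\phi_{t,k}\le a_kt$.

The series $a(x)$ is the increasing limit of the iterates, started at zero, of
$$y\mapsto1+2mxy+m(m-1)x^2y^2.$$
For $0<x\le p_m$, the fixed point equation has discriminant $1-4mx(1-x)\ge0$, and $2mx<1$. So there is a positive fixed point, which bounds the iterates. This proves (a).

The expected number of $k$-cycles with largest vertex $t+1$ is exactly $\binom m2\phi_{t,k-2}/t^2$. Summing over $t$ proves (b).

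The only loss in (2) comes from pairs of possible paths that share a vertex. The probabilities of all possible edges at one vertex sum to $O(\ln t)$, so for fixed $k$ the loss is $O(t^{-1}\ln^kt)$. Induction on $k$ now gives $\phi_{t,k}/t\to a_k$. Thus the number $X_k$ of $k$-cycles satisfies $\mathbb EX_k\sim c_k\ln n$.

Next fix a connected multigraph with minimum degree at least two and more edges than vertices. We claim that its expected number of copies is $O(1)$. Order its $v$ vertices by arrival time, and let $d_i$ be the number of edges from the $i$th vertex to earlier ones. The expected number of copies with this ordering is at most a constant times
$$\sum_{t_1<\dots<t_v}\prod_it_i^{-d_i}.$$
The sum of the last $j$ exponents counts the edges incident to the last $j$ vertices. It exceeds $j$: for $j<v$ by the degree condition and connectedness, and for $j=v$ by assumption. Summing successively over $t_v,\dots,t_1$ therefore gives a finite result.

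The claim applies to two distinct cycles of bounded length, together with a shortest connecting path of bounded length if they are disjoint. This proves the first assertion of (c). Since vertex-disjoint cycles occur independently, it also gives $\operatorname{var}(X_k)\le\mathbb EX_k+O(1)$. The second assertion follows. ∎

## Appendix B. Proof of Proposition 3

Let $U$ be the $K\times K$ matrix with entries $U_{ij}=(1-e^{-h})e^{-(j-i)h/2}\mathbf 1\{j>i\}$, and let
$$A=\begin{pmatrix}mU&(m-1)U^\top\\ mU&mU^\top\end{pmatrix}.$$
Index the first $K$ coordinates by $(i,\uparrow)$ and the others by $(i,\downarrow)$.

**Lemma 2.** There are $h$ and $K$ for which the spectral radius $\mu$ of $A$ satisfies $\lambda_0^2\mu>1$. All row sums of $A^j$ lie between $c\mu^j$ and $C\mu^j$, with $c,C>0$ independent of $j$.

*Proof.* Choose $x$ with $p_m<x<\min(\lambda_0^2,1/2)$, and consider the symmetric matrix
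$$S(x)=I-mx(U+U^\top)+mx^2UU^\top.$$
As $K\to\infty$,
$$K^{-1}\mathbf 1^\top S(x)\mathbf 1\to1-2mx\kappa+mx^2\kappa^2,\qquad\kappa=e^{-h/2}+e^{-h}.$$
As $h\to0$, this limit tends to $1-4mx(1-x)<0$. Fix $h$ and $K$ so that $S(x)$ has a negative eigenvalue.

Since $S(0)=I$, there are $x_0\in(0,x)$ and $g\ne0$ with $S(x_0)g=0$. Direct multiplication shows that $(g-x_0U^\top g,\;g)$ is an eigenvector of $A$ with eigenvalue $1/x_0>\lambda_0^{-2}$.

The columns $(1,\uparrow)$ and $(K,\downarrow)$ of $A$ vanish. The other states communicate through bins $1$ and $K$, and every row is nonzero. By the Perron–Frobenius theorem, $A$ has a strictly positive right eigenvector for $\mu$. This gives the bounds on row sums. ∎

*Counting admissible paths.* A given slot of a vertex in $B_i$ is retained and points to a given earlier vertex with probability exactly $1/N_i$. Consider a fixed connected pattern in the window, rooted at $u$, with $v$ further vertices and $e$ edges. Its expected number of copies is $O((N')^{v-e})$.

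For fixed $\ell$, this has two consequences. First, the number of window paths of length at most $\ell$ from $u$ has bounded moments. This gives the running time used in Proposition 4. Second, the expected number of pairs of such paths whose union contains a cycle is $O(1/N')$. In particular, $u$ is good with probability $1-O(1/N')$.

Give a path in bin $i$ the state $(i,\uparrow)$ if it has just arrived from an earlier vertex, and the state $(i,\downarrow)$ otherwise. The current vertex has $m-1$ unused slots in the first case and $m$ in the second. Up to $o(1)$ as $N'\to\infty$, the total probability weight of its extensions is as follows.

- To a bin $j>i$, the weight is $m(1-e^{-h})$.
- To a bin $j<i$, it is $(1-e^{-h})e^{-(i-j)h}$ times the number of unused slots.
- To $[N]$, it lies between $1/T$ and $m$.

The first two weights are the entries of $A$ multiplied by $e^{(j-i)h/2}$, and these extra factors telescope along a path.

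Let $D_u$ be the number of admissible paths from $u$. Two such paths whose union is a tree share an initial segment and are disjoint afterwards. Lemma 2 gives, uniformly in $u$,
$$\mathbb ED_u\ge c\mu^\ell-o(1),\qquad
\mathbb ED_u^2\le C\sum_{j=0}^\ell\mu^j\mu^{2(\ell-j)}+o(1)\le C'\mu^{2\ell}+o(1).$$
The constants do not depend on $\ell$. By the Paley–Zygmund inequality, there is $c_0>0$, independent of $\ell$, such that for all sufficiently large $N'$,
$$\mathbb P\{u\text{ is good},\ D_u\ge c_0\mu^\ell\}\ge c_0.\tag{3}$$

*The mean.* Since $\ell$ is even, negating all the $\xi_e$ in the stage leaves the votes unchanged. Negating the input negates the votes. We may therefore assume $\lambda>0$ and $r\ge0$.

Condition on the retained edges within the window and on which retained slots point into $[N]$. The targets of the latter are independent and uniform on $[N]$. So for exits $e$ with targets $s$, the signs $\eta_e=\xi_e\sigma_s\hat\sigma_s$ are independent with mean $\lambda r$.

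Let $u$ be good, with $D=D_u\ge1$. Its $i$th vote, multiplied by $\sigma_u$, equals $W_i\eta_i$. Here $W_i$ is the product of the $\ell-1$ noise signs on the window edges of the path, and the exits are distinct. The expected correlation of the output with $\sigma_u$ is
$$g(r)=\mathbb E\,\psi(\lambda rW_1,\dots,\lambda rW_D),$$
where $\psi$ is the multilinear extension of $\operatorname{sgn}(x_1+\dots+x_D)$, with $\operatorname{sgn}0=0$.

We have $\psi(0)=0$, and the second partial derivatives of $\psi$ are bounded by one on $[-1,1]^D$. Moreover, $\sum_i\partial_i\psi(0)$ is the expected absolute value of a sum of $D$ fair signs, which is at least $\sqrt{D/3}$. Taylor's theorem gives
$$g(r)\ge r\lambda^\ell\sqrt{D/3}-r^2D^2/2.\tag{4}$$
By Lemma 2, $\lambda_0^\ell\mu^{\ell/2}\to\infty$. The window contains at least a fraction $1-1/T$ of the vertices. So (3) and (4) allow us to fix an even $\ell$ for which $\mathbb Er'\ge4r-C_\ell r^2$. Hence $\mathbb Er'\ge3r$ for $r\le r_1:=\min(1,1/C_\ell)$.

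For larger $r$, represent each edge sign of the tree as follows. With probability equal to its mean, declare the edge open and give it sign $+1$. Otherwise give it a fair sign. Given the open edges, $\sum_iW_i\eta_i$ is a nonnegative constant plus a symmetric variable, as is seen by flipping the first closed edge on every path. Its sign thus has nonnegative conditional mean, and equals one if all edges are open. Therefore
$$g(r)\ge(\lambda^\ell r)^D.$$
By (3) and the bound on $\mathbb ED_u^2$, with probability bounded below $u$ is good and $D_u$ lies between one and a fixed constant. Hence $\mathbb Er'\ge c'>0$ for all $r\ge r_1$. Take $r_*=\min(r_1,c'/3)$.

*The variance.* The quantity $N'r'$ is a function of $O(N')$ independent variables. These are the target, retention decision and noise of each slot, and a fair sign for each vertex. Resampling a slot of $t$ affects only vertices within distance $\ell$ of $t$ in the window, before or after the resampling. Their number has bounded second moment. The Efron–Stein inequality gives $\operatorname{var}(N'r')=O(N')$. ∎

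## Appendix C. Proof of Proposition 6

The law of $H_n$ does not depend on $\lambda$, so we may compute information given $H_n$ and then average.

The $L$-isolated cycles are vertex-disjoint. Given $H_n$, their sign products are independent, with mean $\lambda^k$ for a $k$-cycle. Proposition 1(c) gives $I_n\ge(\mathcal J_L-o(1))\ln n$, uniformly on compact sets. This proves the lower bound in (a).

These products form $L-1$ independent Bernoulli samples of sizes $(c_k+o_P(1))\ln n$. Their means are smooth in $\lambda$, and the sample with $k=3$ identifies $\lambda$. Part (b) is the usual asymptotic normality of the maximum likelihood estimator in this finite family.

For the upper bound in (a), fix $x<x'<p_m$ with $\lambda^2<x$ throughout the compact set under consideration. Take $L$ so large that $x^{1-1/L}\le x'$. Given $H_n$, put $\rho_e=1$ on the edges of $L$-isolated cycles and $\rho_e=\sqrt x$ elsewhere. Let
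$$X_e=\sigma_t\sigma_s\xi'_e,$$
where the $\xi'_e$ are independent signs of means $\lambda/\rho_e$.

Multiplying the $X_e$ by independent signs of means $\rho_e$ produces the law of $Y$, and this channel does not depend on $\lambda$. Apply Lemma 1 at two nearby values of $\lambda$ and expand to second order. It follows that the Fisher information of $Y$ is at most that of $X$ restricted to a random subgraph $H'$, which contains each edge $e$ independently with probability $\rho_e^2$.

Relative to uniform signs, the density of $X$ on $H'$ is
$$\sum_F\prod_{e\in F}\frac{\lambda X_e}{\rho_e},$$
where $F$ ranges over subgraphs of $H'$ with all degrees even. This sum factors over the biconnected components of $H'$, so their Fisher informations add.

- A bridge contributes zero.
- A component that is an $L$-isolated $k$-cycle contributes $j_k(\lambda)$.
- Any other component contributes at most $1/(x-\lambda^2)$ per edge, as is seen by revealing the $\xi'_e$.

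Any two edges of a biconnected component lie on a common cycle. Hence every edge in a component of the third kind lies on a cycle of $H'$ that is not $L$-isolated in $H_n$.

Let $\gamma$ be a $k$-cycle of $H_n$ that is not $L$-isolated. If it meets an isolated cycle, then $k>L^2$. Distinct isolated cycles are more than $L^2$ apart, so $\gamma$ meets at most $k/L^2$ of them. At most $k/L$ of its edges therefore have $\rho_e=1$, and $\gamma$ is contained in $H'$ with probability at most $(x')^k$.

Proposition 1(b) and (c) now give
$$\frac{I_n(\lambda)}{\ln n}\le\mathcal J_L(\lambda)+\frac1{x-\lambda^2}\sum_{k>L}kc_k(x')^k+o(1),$$
uniformly on the compact set. Since $x'<p_m$, the series tends to zero as $L\to\infty$. ∎

## Appendix D. Proof of Proposition 7

Fix $q\in(0,1)$ and an integer $M$ with $M(1-\lambda^2)\ge8$. Constants in this appendix depend only on $q$ unless indicated otherwise.

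Let $k_0$ be large, and let $n$ be so large that $k_1=\lfloor n^{1/M}\rfloor>k_0$. Put $t_k=k^M$ for $k_0\le k<k_1$, and $t_{k_1}=n$. *Epoch $k$* consists of the times in $(t_k,t_{k+1}]$. Its length $b=b_k$ satisfies $b\asymp k^{M-1}$ and $b/t_k\le C/k$.

Let $P$ and $Q$ be the laws of the whole growth process with parameters $q$ and $1/2$, respectively. Let $\widetilde P$ use parameter $1/2$ up to time $t_{k_0}$ and $q$ afterwards. Only finitely many choices differ between $P$ and $\widetilde P$, so
$$C_{k_0}^{-1}P\le\widetilde P\le C_{k_0}P.\tag{5}$$

We give the observer additional information $\mathcal O$. It consists of the timed tree up to $t_{k_0}$, together with the epoch and the parent of every later vertex. Vertices within each epoch receive uniformly random names. The untimed tree is a function of $\mathcal O$. We will show that $\mathcal O$ has nearly the same law under $\widetilde P$ and $Q$.

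### 1. The structure of one epoch

Every arrival time contributes exactly one vertex of each type. Epoch $k$ can therefore be generated in two steps.

First, independently of the past, generate three objects: the rooted forest $F$ of tree edges within the epoch, the types $z$ of its vertices, and for each root $v$ of $F$ a *mark* $\varepsilon_v$, which is the type of its parent. Second, attach each root to a uniform vertex among the $t_k$ earlier vertices of that type. Under $Q$, given $F$, these parents are independent and uniform among all $2t_k$ earlier vertices.

Group the components of $F$ by rooted isomorphism class. For a class $\tau$, let $n_\tau$ be its number of components and $w_\tau$ the sum of their marks. Let $H^{(k)}$ be the subgraph of $H_n$ induced by the epoch. Let $G_k$ be the event that the following three conditions hold.

1. $H^{(k)}$ is a forest with at most $Cb/k$ edges, and its components have at most $M+1$ vertices.
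2. $w_\tau^2\le Cn_\tau\ln k$ for every $\tau$.
3. For each $a=\pm1$, the sum of $z_v-\lambda a$ over the singleton components with mark $a$ has absolute value at most $b/k$.

We claim that, for suitable constants,
$$P(G_k^c)=\widetilde P(G_k^c)\le Ck^{-2}.\tag{6}$$
The expected number of cycles in $H^{(k)}$ is at most $\sum_{j\ge2}(2b/t_k)^j=O(k^{-2})$. The expected number of subtrees with $M+2$ vertices is $O(b(b/t_k)^{M+1})=O(k^{-2})$. The number of edges is dominated by a $\mathrm{Bin}(2b,b/t_k)$ variable. This handles condition 1, under which the number of classes is bounded.

Now condition on such an $H^{(k)}$ and on its edge signs, which together determine $F$ up to names. The types and marks in different components of $H^{(k)}$ are independent. Within a component, their law is invariant under a global flip. For a root, $\varepsilon_v$ equals $z_v$ times an independent sign of mean $\lambda$. The sums in conditions 2 and 3 are thus sums of independent, centered, bounded contributions, with at most $n_\tau$ and $b$ terms respectively. Hoeffding's inequality proves (6).

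When $H^{(k)}$ is a forest, its edge signs are independent and fair for every value of the parameter. Hence $P(F,G_k)\le Q(F)$, and
$$\nu_F(\varepsilon,z)=\frac{P(F,\varepsilon,z,G_k)}{Q(F)}$$
has total mass at most one. It is invariant under a global flip. Because names are random, it is also invariant under automorphisms of $F$. Write $\nu_F(\varepsilon)$ for its marginal. If $F$ has $d$ roots, put $f(\varepsilon)=2^d\nu_F(\varepsilon)$.

**Lemma 3.** Fix $F$ and $R\in[-1,1]$. Let $(\varepsilon_v,\varepsilon'_v)$ be independent pairs of fair signs with correlation $R$. When $f(\varepsilon)f(\varepsilon')>0$, draw $z$ and $z'$ independently from $\nu_F(\cdot\mid\varepsilon)$ and $\nu_F(\cdot\mid\varepsilon')$. There are constants $\rho,c,C>0$ such that:

(a) $f\le k^C$.

(b) $\mathbb E f(\varepsilon)f(\varepsilon')\le1+C\sqrt k\,R^2$ if $|R|\le\rho$.

(c) The probability that $f(\varepsilon)f(\varepsilon')>0$ and $|\langle z,z'\rangle-2b\lambda^2R|>Cb/k$ is at most $C\exp(-ck^{M-3})$.

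*Proof.* (a) The marginal $\nu_F$ is constant on each set of mark vectors with given sums $(w_\tau)$. Call such a set an orbit. Since
$$\binom{n_\tau}{(n_\tau+w_\tau)/2}\ge\frac{2^{n_\tau}e^{-w_\tau^2/n_\tau}}{n_\tau+1},$$
we have $f\le\prod_\tau(n_\tau+1)e^{w_\tau^2/n_\tau}$. Conditions 1 and 2 give (a).

(b) Let $\hat f(S)=\sum_\varepsilon\nu_F(\varepsilon)\prod_{v\in S}\varepsilon_v$. The expectation equals $\sum_S\hat f(S)^2R^{|S|}$. Here $\hat f(\emptyset)\le1$, and the coefficients with $|S|=1$ vanish by symmetry. It therefore suffices to find $\rho$ with
$$\sum_S\hat f(S)^2\rho^{|S|}\le C\sqrt k.\tag{7}$$
By convexity, we may assume that $\nu_F$ is uniform on one orbit. The sum then factors over classes.

A class with $N$ marks of sum $w$ contributes $\sum_j\rho^je_j^2/\binom Nj$, where $e_j$ is the coefficient of $\zeta^j$ in $\prod_v(1+\zeta\varepsilon_v)$. For complex $\zeta$, this product has modulus at most $\exp(|\zeta w|+N|\zeta|^2/2)$. Apply Cauchy's estimate on $|\zeta|=\sqrt{j/N}$, and use $\binom Nj\ge(N/j)^j$. For any $\alpha>0$,
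$$\frac{e_j^2}{\binom Nj}\le\exp\left(j+2|w|\sqrt{j/N}\right)\le\exp\left(j+\frac j\alpha+\frac{\alpha w^2}N\right).$$
With $\rho=e^{-2-1/\alpha}$, each class contributes at most $2k^{C\alpha}$. The number of classes is bounded, so a small enough $\alpha$ gives (7).

(c) By condition 1, only $O(b/k)$ vertices lie outside singleton components. It suffices to consider sums over singletons.

Given $\varepsilon$, consider the singletons with a fixed mark. Given the sum of their types, those types are arranged uniformly, by invariance under automorphisms. Condition 3 and Hoeffding's inequality for sampling without replacement show that, for any fixed sign vector $y$,
$$\sum_vz_vy_v=\lambda\sum_v\varepsilon_vy_v+O(b/k),$$
except with probability $Ce^{-cb/k^2}$.

Apply this with $y=z'$, and then apply it to $z'$ with $y=\varepsilon$. Finally, Hoeffding's inequality gives $\sum_v\varepsilon_v\varepsilon'_v=2bR+O(b/k)$, with the same bound on the exceptional probability. ∎

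### 2. The second moment

Let $G=\bigcap_kG_k$ and $\Lambda(\mathcal O)=\widetilde P(\mathcal O,G)/Q(\mathcal O)$. By (6), $\mathbb E_Q\Lambda\ge1-C/k_0$.

Under $\widetilde P$, the signs $\sigma_1,\dots,\sigma_{t_{k_0}}$ are independent and fair given the initial timed tree. Thus $\Lambda$ is obtained by averaging over those signs, and summing over all later types, the product
$$\prod_k2^{d_k}\nu_{F_k}(\varepsilon^{(k)},z^{(k)}),$$
where $\varepsilon^{(k)}$ lists the types of the observed parents of the roots.

Expanding $\Lambda^2$ gives two type assignments on the same tree. Let $R_k$ be their overlap on the first $2t_k$ vertices. Both assignments are balanced, so a uniform earlier vertex has a pair of fair types with correlation $R_k$. Consequently, $\mathbb E_Q\Lambda^2$ is the expected final weight of the following chain.

- Initially the weight is one, and $R_{k_0}$ is the average of $t_{k_0}$ independent fair signs.
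- In epoch $k$, draw $F$ from $Q$, and draw $\varepsilon,\varepsilon',z,z'$ as in Lemma 3 with $R=R_k$.
- Multiply the weight by $f(\varepsilon)f(\varepsilon')$, stopping if it becomes zero. Set $2t_{k+1}R_{k+1}=2t_kR_k+\langle z,z'\rangle$.

Call epoch $k$ *irregular* if the event in Lemma 3(c) occurs. Also call the index $k_0-1$ irregular if $|R_{k_0}|>1/k_0$. By Lemma 3(c) and Hoeffding's inequality, each index $j\ge k_0-1$ is irregular with probability at most $Ce^{-cj^{M-3}}$.

Put $\theta=1-\lambda^2$ and $\beta_k=b_k/t_{k+1}$. For large $k_0$, we have $\theta\beta_k\ge\theta M/(2k)\ge4/k$. In a regular epoch,
$$|R_{k+1}|\le(1-\theta\beta_k)|R_k|+C\beta_k/k.$$
Hence $u_k=k|R_k|$ satisfies $u_{k+1}\le(1-\frac34\theta\beta_k)u_k+2C\beta_k$. For a suitable constant $C_1\ge1$, this implies
$$(u_{k+1}-C_1)_+\le(1-3/k)(u_k-C_1)_+.$$
If no index is irregular, then $u_k\le C_1$ throughout. If $j$ is the last irregular index, then for $k\ge j^2$,
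$$u_k\le C_1+(j+1)^4/k^3\le C_1+1.\tag{8}$$

Whenever $u_k\le C_1+1$, Lemma 3(b) bounds the conditional mean of the next weight factor by $1+Ck^{-3/2}$. By successive conditioning, trajectories with no irregular index contribute at most $\prod_{k\ge k_0}(1+Ck^{-3/2})$.

For trajectories whose last irregular index is $j$, use the same conditioning for the epochs $k\ge j^2$. Bound each earlier factor by Lemma 3(a), and use the probability that $j$ is irregular. These trajectories contribute at most
$$C\exp\left(Cj^2\ln j-cj^{M-3}\right).\tag{9}$$
Since $M\ge8$, this is summable in $j$.

It follows that $\mathbb E_Q\Lambda^2\le1+o(1)$ as $k_0\to\infty$, uniformly in $n$. With the lower bound on $\mathbb E_Q\Lambda$, this gives $\mathbb E_Q(\Lambda-1)^2\to0$. Therefore, uniformly in $n$,
$$d_{TV}(\widetilde P_{\mathcal O},Q_{\mathcal O})\le\widetilde P(G^c)+\mathbb E_Q|\Lambda-1|\to0\qquad\text{as }k_0\to\infty.\tag{10}$$

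### 3. Completion of the proof

(a) Fix $k_0$ so that the distance in (10) is at most $1/4$. By (5), there is $c_q>0$ such that for all large $n$ and every event $E$ determined by the untimed tree,
$$P_{q,n}(E)\ge c_q\big(Q(E)-\tfrac14\big)_+.$$
The same holds for $q'$. Hence $P_{q,n}(E)+P_{q',n}(E^c)\ge\frac12\min(c_q,c_{q'})$, which proves (a).

(b) Let $\hat z(\mathcal O)\in[-1,1]^{2n}$ be an estimate with overlap $r$. For a full type assignment $z$, put $\Lambda(\mathcal O,z)=\widetilde P(\mathcal O,z,G)/Q(\mathcal O)$. The Cauchy–Schwarz inequality for matrices gives
$$\sum_z\Lambda(\mathcal O,z)\left(\frac{\langle z,\hat z\rangle}{2n}\right)^2\le\left[\sum_{z,z'}\Lambda(\mathcal O,z)\Lambda(\mathcal O,z')\left(\frac{\langle z,z'\rangle}{2n}\right)^2\right]^{1/2}.$$
The $Q$-expectation of the bracket is the weighted expectation of $R_{k_1}^2$ in the chain. By (8), it is at most $Ck_1^{-2}$ plus the sum of (9) over $j>\sqrt{k_1}$. This tends to zero as $n\to\infty$.

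Thus $\mathbb E_{\widetilde P}[r^2\mathbf 1_G]\to0$. By (5) and (6), $\limsup_n\mathbb E_Pr^2\le C/k_0$. Letting $k_0\to\infty$ proves (b). ∎
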